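# CentroidBoost: Conditional Probability Estimation in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting reaches classification error $\varepsilon$ on noise-free data with $O(\log(1/\varepsilon))$ weak classifiers. We ask how many weak classifiers are needed when the labels are random and the goal is to estimate their conditional probability. FilterBoost (Bradley and Schapire, 2007) was proposed for this task, but we show that it can need $\Omega(1/\varepsilon)$ rounds even if every weak hypothesis is a Bayes classifier.

We prove that the answer is the same as for noise-free classification. Suppose the weak learner attains a fraction $\theta$ of the Bayes correlation on each filtered distribution. Our algorithm, CentroidBoost, then estimates the probability to mean absolute error $\varepsilon$ in $O(\theta^{-2}\log(1/\varepsilon))$ rounds, which is optimal for black-box boosters. The earlier distribution-free bounds known to us are polynomial in $1/\varepsilon$. Under misspecification, the algorithm's error comes arbitrarily close to twice that of the best model, and no learner can improve this factor. For $k$ classes, the optimal number of rounds is $\Theta(\theta^{-2}\log(k/\varepsilon))$.

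## 1. Introduction

FilterBoost (Bradley and Schapire, 2007) trains weak classifiers on examples which pass a random filter, and it combines them into a logistic model. The model can be used to predict labels or their probabilities. For the first use, Bradley and Schapire bound the number of rounds needed to reach any target error. For the second, they interpret each round as an approximate likelihood step and report good experimental results, but they give no such bound.

This suggests a question. *If a booster may only filter examples and call a weak classifier, how many calls does it need to learn a probability?*

One might expect the answer to be polynomial in $1/\varepsilon$. AdaBoost is fast because it raises the weights of the examples on which it is wrong. A booster with random labels cannot identify those examples, since it may see each instance only once and one label says little about the accuracy of a probability. Nor is it clear how to find the probability one binary digit at a time. A weak learner is accountable only for its average performance, so it may neglect a badly estimated set of mass $a$ until everything else has been estimated to precision about $a$.

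We show that logarithmically many calls nevertheless suffice. Section 2 presents and analyzes the algorithm, and Section 3 extends it to many classes. Section 4 gives lower bounds for FilterBoost and for each part of our guarantee. The results are theoretical, and we report no experiments.

### 1.1 Filters as Comparisons

An oracle supplies independent examples $(x,y)\in X\times\{-1,+1\}$ from a distribution $D$. Let $\eta(x)=\Pr[y=+1\mid x]$, and write $\|f\|=\mathrm E_D|f(x)|$. The goal is to find $H:X\to[0,1]$ with $\|\eta-H\|$ small. All functions are assumed measurable, and $\operatorname{sign}(0)=+1$.

Given a *weight* $w(x)\in[0,1]$ and a *threshold* $c(x)\in(0,1)$, consider the filter which accepts $(x,y)$ with probability

$$q(x,+1)=w(x)(1-c(x)),\qquad q(x,-1)=w(x)c(x).$$

It satisfies

$$\mathrm E[q(x,y)\,y\mid x]=w(x)\big(\eta(x)-c(x)\big). \tag{1}$$

Thus $\operatorname{sign}(\eta(x)-c(x))$ is a Bayes classifier for the accepted examples. Training a classifier on them amounts to asking, for all $x$ at once, whether $\eta(x)$ lies above $c(x)$.

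FilterBoost takes $w\equiv1$ and $c=1/(1+e^{-F_t})$, where $F_t$ is its current linear combination of weak hypotheses. We use the same kind of filter with a different choice of $w$ and $c$.

### 1.2 Weak Learning with Random Labels

Let $G$ be a class of models $g:X\to[0,1]$, and let $\mathrm{opt}=\inf_{g\in G}\|\eta-g\|$. This quantity measures misspecification. It is zero when $\eta\in G$, however noisy the labels are.

We pass the threshold to the weak learner as one more attribute. Each model then defines a classifier $f_g(x,c)=\operatorname{sign}(g(x)-c)$. These classifiers form the subgraph class of $G$, whose VC dimension is the pseudo-dimension of $G$. We apply the usual definition of an agnostic weak learner (Kalai and Kanade, 2009; Ghai and Singh, 2024) to this class.

**Definition 1** *Let $\theta\in(0,1]$ and $\tau\ge0$. A $(\theta,\tau)$-weak learner for $G$ receives $m(\delta)$ independent examples from any distribution $P$ over $(X\times(0,1))\times\{-1,+1\}$. With probability at least $1-\delta$, it returns $h:X\times(0,1)\to[-1,1]$ such that*

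$$\mathrm E_P[y\,h(x,c)]\ \ge\ \theta\,\sup_{g\in G}\mathrm E_P[y\,f_g(x,c)]-\tau. \tag{2}$$

Our proofs use (2) only on the distributions which the booster actually presents. If $\eta\in G$, it asks there for a fraction $\theta$ of the Bayes correlation, up to a sampling error $\tau$. If the presented labels are also noise-free, the Bayes correlation is 1, and (2) is the classical assumption of an edge $\gamma=(\theta-\tau)/2$.

For example, let $G$ consist of decision trees with $s$ leaves, each labeled by a probability. For each leaf, take the rule which predicts $+1$ exactly when $x$ reaches that leaf and $c$ is at most its label. Then $f_g$ equals $s-1$ plus the sum of these $s$ rules. Choosing the best single rule or the constant $+1$ therefore satisfies (2) with $\theta=1/(2s-1)$.

### 1.3 Related Work

Kearns and Schapire (1994) introduced the learning of probabilistic concepts. Boosters for conditional means were given by Kalai (2004) and Globus-Harris et al. (2023) under other weak learning conditions. The Probing reduction of Langford and Zadrozny (2005) trains one classifier for each of about $1/\varepsilon$ constant thresholds. Agnostic boosters (Kalai and Kanade, 2009; Feldman, 2010; Brukhim et al., 2020; Ghai and Singh, 2024) can be applied to the subgraph class. All of these approaches have round bounds polynomial in $1/\varepsilon$. The recent agnostic booster of da Cunha et al. (2026) has nearly optimal sample complexity, but its number of calls is exponential in the weak learner's sample size.

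Logarithmic bounds are known in several neighboring settings.

- Telgarsky (2012) proves them for empirical risks on a fixed sample, with constants depending on the sample and the hypothesis class.
- Axiotis and Sviridenko (2023) and Chen et al. (2016) prove them for reaching a constant multiple of the best logistic loss or classification error. With random labels, this does not force the estimate to approach $\eta$.
- Duffy and Helmbold (2002) reweight examples by their residuals, which requires observing the real-valued target.
- Gradient methods converge geometrically if each weak hypothesis has a fixed positive *cosine* with the residual (Duffy and Helmbold, 2002; Grubb and Bagnell, 2011). Even a Bayes classifier can fail this condition. Its cosine with a residual supported on a set of mass $a$ is at most $\sqrt a$.

We use several existing ideas. Thresholds appear as attributes in AdaBoost.R (Freund and Schapire, 1997). Random relabeling is used by Kalai and Kanade (2009) and Feldman (2010), and Brukhim et al. (2020) obtain agnostic boosters from regret bounds.

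Our strategy for a single instance is related to noisy binary search (Horstein, 1963; Burnashev and Zigangirov, 1974) and to the center-of-gravity method (Levin, 1965; Newman, 1965). The closest technique we know is that of Paes Leme et al. (2022), who query the centroid of a multiplicatively updated density and obtain average regret $O(T^{-1}\log T)$ plus a corruption term. We instead update a convex function additively, measure progress by the area of an associated planar body, and let that body determine the weight of each query. This gives an exponentially small error term.

## 2. The CentroidBoost Algorithm

The algorithm is shown in Figure 1. It associates with each instance $x$ a convex function $\Phi_t^x(u)$ of a candidate value $u$ for $\eta(x)$. This function records how far the weak hypotheses would have fallen short at $x$ if $u$ were the true value. Candidates with small $\Phi_t^x(u)$ are therefore the plausible ones.

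The threshold is a weighted mean of the candidates. The weight is small enough to keep $\Phi_t^x$ positive, and every instance has the same total budget of weight. None of these quantities is stored. As in FilterBoost, they are recomputed from the weak hypotheses when an instance arrives.

> **Algorithm 1:** *CentroidBoost*
>
> **Input:** $\varepsilon\in(0,1/2]$, $\delta\in(0,1)$, $\kappa\in(0,1/4]$, and a $(\theta,\tau)$-weak learner WL
>
> Set $\beta=\kappa\theta$, $\ n=\lceil42\beta^{-2}\ln(1/\varepsilon)\rceil$, $\ T=2n$, $\ b=9\varepsilon/\beta$.
>
> Define $\Phi_1^x(u)=b$ for all $x\in X$ and $u\in[0,1]$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Define $c_t(x)=\int_0^1u\,\Phi_t^x(u)^{-3}du\,\Big/\int_0^1\Phi_t^x(u)^{-3}du$.
> 2. Define $\rho_t(x)=\max_{u\in[0,1]}|u-c_t(x)|/\Phi_t^x(u)$.
> 3. Define $w_t(x)=\min\big\{\beta/(9\rho_t(x)),\ 1,\ n-\sum_{t'<t}w_{t'}(x)\big\}$.
> 4. Train WL on $m(\delta/T)$ examples from *Filter*$(t)$ to obtain $h_t$. Write $h_t(x)$ for $h_t(x,c_t(x))$.
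> 5. Define $\Phi_{t+1}^x(u)=\Phi_t^x(u)+w_t(x)\big(\beta|u-c_t(x)|-h_t(x)(u-c_t(x))\big)$.
>
> **return** $H(x)=\frac1n\sum_{t=1}^Tw_t(x)c_t(x)$
>
> **Algorithm 2:** *Filter*$(t)$
>
> Draw $(x,y)$ from the oracle. Let $q_t(x,+1)=w_t(x)(1-c_t(x))$ and $q_t(x,-1)=w_t(x)c_t(x)$.
>
> With probability $q_t(x,y)$, set $y'=y$. Otherwise let $y'$ be a uniformly random sign.
>
> **return** $((x,c_t(x)),y')$

*Figure 1: The CentroidBoost algorithm. Rejected examples receive random labels. Section 2.3 analyzes the version which discards them.*

### 2.1 Analysis: A Single Instance

We first fix $x$ and drop it from the notation. Nothing is assumed about the values $h_t\in[-1,1]$ in this section. Our measure of progress is

$$Z(\Phi)=\int_0^1\Phi(u)^{-2}\,du.$$

The following lemma collects the geometric facts we need. Its proof, in Appendix A, identifies $Z/2$ with the area of a convex body.

**Lemma 2** *Let $\Phi$ be positive, continuous and convex on $[0,1]$. Define $c$ and $\rho$ from $\Phi$ as in Figure 1. Let $z(u)=(u-c)/\Phi(u)$, and let $\mu$ be the distribution with density $\Phi^{-2}/Z(\Phi)$. Then*

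$$\text{(a) }\ \mathrm E_\mu[z]=0,\qquad \text{(b) }\ \mathrm E_\mu|z|\ge\tfrac49\rho,\qquad \text{(c) }\ \rho\le\sqrt{Z(\Phi)}.$$

By part (a), the weak hypothesis has no first-order effect on $Z$. The term $\beta|u-c|$ in the update then makes $Z$ decrease, whatever the hypothesis predicts.

**Lemma 3** *In the setting of Lemma 2, let $0<\beta\le1/2$, $\ 0\le w\le\beta/(9\rho)$ and $h\in[-1,1]$. Then*

$$\Phi^+(u)=\Phi(u)+w\big(\beta|u-c|-h(u-c)\big)$$

*is positive, continuous and convex, and $Z(\Phi^+)\le(1-\tfrac49\beta w\rho)\,Z(\Phi)$.*

**Proof.** Continuity and convexity are immediate. Write $\Phi^+=\Phi\cdot(1+s)$, where $s=w(\beta|z|-hz)$. We have $|s|\le\frac32w|z|\le\frac1{12}$, so $\Phi^+$ is positive. For $s$ in this range,

$$(1+s)^{-2}=1-2s+s^2\,\frac{3+2s}{(1+s)^2}\le1-2s+4s^2.$$

Moreover, $4s^2\le9w^2\rho|z|\le\beta w|z|$. Parts (a) and (b) of Lemma 2 now give

$$\frac{Z(\Phi^+)}{Z(\Phi)}=\mathrm E_\mu[(1+s)^{-2}]\le1-2\beta w\,\mathrm E_\mu|z|+\beta w\,\mathrm E_\mu|z|\le1-\tfrac49\beta w\rho.\qquad\blacksquare$$

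Once $Z$ is small, part (c) permits a weight of 1. Consequently, every instance spends its whole budget.

**Theorem 4** *For every sequence $h_1,\dots,h_T\in[-1,1]$, the weights in Figure 1 satisfy $\sum_tw_t=n$. Moreover, for every $u\in[0,1]$,*

$$\sum_{t=1}^Tw_th_t(u-c_t)\ \le\ \beta\sum_{t=1}^Tw_t|u-c_t|+\frac{n\beta\varepsilon}{3}. \tag{3}$$

**Proof.** By Lemma 3 and induction, each $\Phi_t$ is positive, continuous and convex, and $Z(\Phi_t)$ never increases. Expanding $\Phi_{T+1}(u)>0$ gives (3) with $b$ as the last term. Since $n\beta^2\ge42\ln2>27$, we have $b\le n\beta\varepsilon/3$.

By construction, $\sum_tw_t\le n$. Suppose the inequality is strict. Then $w_t$ never equals the remaining budget, so each round has either $w_t=1$ or $w_t=\beta/(9\rho_t)<1$. Call the second kind of round *cautious*. At most $n-1$ rounds have $w_t=1$, so at least $n+1$ are cautious.

By Lemma 3, a cautious round multiplies $Z$ by at most $1-4\beta^2/81\le e^{-\beta^2/21}$. If $t$ is the $(n+1)$st cautious round, it follows that

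$$Z(\Phi_t)\le b^{-2}e^{-n\beta^2/21}\le b^{-2}\varepsilon^2=\beta^2/81.$$

Lemma 2(c) gives $\rho_t\le\beta/9$, which contradicts $\beta/(9\rho_t)<1$. ∎

Theorem 4 is a regret bound for an online learner which may abstain on half of the total weight. Apart from the term proportional to its distance from $u$, the learner's average regret is $e^{-\Omega(\beta^2T)}$.

### 2.2 Analysis: Conditional Probability Estimation

We now set $u=\eta(x)$ and average over instances. Define

$$A_t=\mathrm E_D\big[w_t\,h_t\,(\eta-c_t)\big],\qquad R_t=\mathrm E_D\big[w_t\,|\eta-c_t|\big],\qquad \bar R=\frac1n\sum_{t=1}^TR_t.$$

By (1), $A_t$ is the correlation of $h_t$ with the labels produced by *Filter*$(t)$, and $R_t$ is the Bayes correlation. The booster never needs to estimate either quantity.

**Lemma 5** *For any weak hypotheses and any $g:X\to[0,1]$, the following hold.*

*(a) $\|\eta-H\|\le\bar R$.*

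*(b) $\frac1n\sum_tA_t\le\beta\bar R+\beta\varepsilon/3$.*

*(c) $\mathrm E_D[w_t(\eta-c_t)\operatorname{sign}(g-c_t)]\ge R_t-2\,\mathrm E_D[w_t|\eta-g|]$ for every $t$.*

**Proof.** By Theorem 4, the numbers $w_t(x)/n$ sum to 1 for each $x$, so (a) follows from the triangle inequality. Part (b) is the expectation of (3) at $u=\eta(x)$.

For (c), the product $(\eta-c_t)\operatorname{sign}(g-c_t)$ equals $\pm|\eta-c_t|$. If it is negative, then $c_t$ lies between $\eta$ and $g$, and so $|\eta-c_t|\le|\eta-g|$. In either case the product is at least $|\eta-c_t|-2|\eta-g|$. ∎

Part (b) says that, unless $\bar R$ is tiny, the weak hypotheses can collect little more than a fraction $\beta$ of the Bayes correlation. The weak learner must collect the larger fraction $\theta$. This gives our main result.

**Theorem 6** *Let $D$ be any distribution, and let WL be a $(\theta,\tau)$-weak learner for $G$. CentroidBoost makes*

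$$T=2\left\lceil\frac{42\ln(1/\varepsilon)}{\kappa^2\theta^2}\right\rceil$$

*calls to WL and draws $T\,m(\delta/T)$ examples. With probability at least $1-\delta$,*

$$\|\eta-H\|\ \le\ \frac{2}{1-\kappa}\Big(\mathrm{opt}+\frac\tau\theta\Big)+\varepsilon.$$

**Proof.** Given the earlier rounds, the examples on round $t$ are independent and identically distributed, with $\mathrm E[y'\mid x]=w_t(x)(\eta(x)-c_t(x))$. A union bound shows that (2) holds on all rounds with probability at least $1-\delta$. On this event, Lemma 5(c) gives

$$A_t\ge\theta R_t-2\theta\,\mathrm E_D[w_t|\eta-g|]-\tau$$

for all $t$ and all $g\in G$. Sum over the $2n$ rounds and use $\sum_tw_t(x)=n$. Comparing the result with Lemma 5(b), we obtain

$$\theta\bar R-2\theta\|\eta-g\|-2\tau\ \le\ \frac1n\sum_tA_t\ \le\ \kappa\theta\bar R+\frac{\kappa\theta\varepsilon}{3}.$$

Hence $(1-\kappa)\bar R\le2\|\eta-g\|+2\tau/\theta+\kappa\varepsilon/3$. Taking the infimum over $g$ and applying Lemma 5(a) completes the proof. ∎

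In particular, suppose $\eta\in G$, $\kappa=1/4$ and $\tau\le\theta\varepsilon$. Then $O(\theta^{-2}\log(1/\varepsilon))$ rounds give error at most $4\varepsilon$. If the weak learner has the usual sample size $m(\delta)=O((d+\log(1/\delta))/\tau^2)$ for a complexity parameter $d$, then taking $\tau=\theta\varepsilon$ uses

$$O\!\left(\frac{(d+\log(T/\delta))\log(1/\varepsilon)}{\theta^4\varepsilon^2}\right)$$

examples in total. The factor $\varepsilon^{-2}$ is needed even to estimate the bias of a single coin.

### 2.3 Analysis: Classification and Rejection Sampling

An accurate probability estimate yields both a nearly optimal classifier and a nearly optimal value of FilterBoost's objective, the expected negative log likelihood. The conversions are standard.

**Corollary 7** *Suppose $\|\eta-H\|\le a$, where $0<a\le1/2$. The error of $\operatorname{sign}(H-1/2)$ exceeds the Bayes error by at most $2a$. If $H$ is clipped to $[a,1-a]$, its expected negative log likelihood exceeds that of $\eta$ by at most $2a(1+\ln(1/a))$.*

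**Proof.** Where $\operatorname{sign}(H-1/2)\ne\operatorname{sign}(\eta-1/2)$, the excess error is $|2\eta-1|\le2|\eta-H|$.

Let $v$ be the clipped estimate, so that $\|\eta-v\|\le2a$. The excess loss at $x$ is the binary relative entropy of $\eta$ from $v$. If $\eta\ge v$, this is at most

$$\eta\ln\frac\eta v=(\eta-v)\ln\frac\eta v+v\ln\frac\eta v\le(\eta-v)\Big(\ln\frac1a+1\Big).$$

The case $\eta<v$ is symmetric. ∎

We next consider a filter which discards rejected examples, as FilterBoost does. This version never changes a label. It may draw more examples, but the effect of $\tau$ becomes proportional to the noise level $V=\mathrm E_D[\eta(1-\eta)]$.

Let $m=m(\delta/(2T))$ and $M=\lceil48(m+\ln(2T/\delta))/\varepsilon\rceil$. On round $t$, the *discarding version* draws up to $M$ examples and accepts each with probability $q_t(x,y)$. It trains WL on the first $m$ accepted examples, with their thresholds attached. If fewer than $m$ are accepted, it skips training and sets $h_t\equiv0$.

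**Theorem 8** *If $\tau\le\kappa\theta$, then with probability at least $1-\delta$ the discarding version returns $H$ with*

$$\|\eta-H\|\le\frac{2}{1-2\kappa}\Big(\mathrm{opt}+\frac{\tau V}{\theta}\Big)+\varepsilon.$$

The proof is in Appendix B. For noise-free labels, $V=0$. Taking $G=\{\eta\}$ then recovers the classical $O(\gamma^{-2}\log(1/\varepsilon))$ bound for boosting by filtering (Freund, 1995).

### 2.4 Comparison with Previous Algorithms

Figure 2 compares ways of reaching $\|\eta-H\|=O(\varepsilon)$ when $\eta\in G$ and sampling error is negligible.

| Method | Weak learner | Rounds |
|---|---|---|
| FilterBoost | Bayes classifier on every round | $\Omega(1/\varepsilon)$, by Theorem 10 |
| Probing | Bayes classifier for each constant threshold | $O(1/\varepsilon)$ |
| Kalai and Kanade (2009), on the subgraph class | Definition 1 | $O(\theta^{-2}\varepsilon^{-4})$ |
| CentroidBoost | Definition 1 | $O(\theta^{-2}\log(1/\varepsilon))$ |

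*Figure 2: Rounds used for conditional probability estimation.*

The third row is obtained by taking $w\equiv1$ and drawing $c$ uniformly. If a classifier $f$ has correlation within $r$ of optimal, then $H(x)=\Pr_c[f(x,c)=+1]$ satisfies $\mathrm E[(\eta-H)^2]\le r$. The agnostic booster takes $O(\theta^{-2}r^{-2})$ rounds, and we set $r=\varepsilon^2$. More direct gradient arguments can lower this exponent, but we know of none which removes the polynomial dependence.

### 2.5 Implementation Details

The function $\Phi_t^x$ is piecewise linear with at most $t$ pieces. On a piece $[u_0,u_1]$ with endpoint values $\phi_0$ and $\phi_1$,

$$\int_{u_0}^{u_1}\Phi^{-3}du=\frac{(u_1-u_0)(\phi_0+\phi_1)}{2\phi_0^2\phi_1^2},\qquad\int_{u_0}^{u_1}u\,\Phi^{-3}du=\frac{(u_1-u_0)(u_0\phi_1+u_1\phi_0)}{2\phi_0^2\phi_1^2}.$$

The ratio $(u-c)/\Phi(u)$ is monotone on each piece, so $\rho$ is attained at an endpoint of a piece. Filtering an example or making a prediction therefore takes at most $T$ weak hypothesis evaluations and $O(T^2)$ arithmetic operations on real numbers.

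The algorithm uses $\theta$ only through $\beta$. If $\theta$ is unknown, we can run it successively with $\beta=1/4,1/8,\dots$, giving the $i$th run confidence parameter $\delta/(i(i+1))$. Every run with $\beta\le\kappa\theta$ meets the error bound of Theorem 6. The first such run ends after $O(\kappa^{-2}\theta^{-2}\log(1/\varepsilon))$ rounds in total. This schedule does not tell us when that point has been reached.

## 3. Multiclass Probability Estimation

Now let $y\in\{1,\dots,k\}$ and $\eta(x,j)=\Pr[y=j\mid x]$. Models are functions $g(x,j)\in[0,1]$. We measure error by $\|f\|_1=\mathrm E_D\sum_j|f(x,j)|$, and we write $\mathrm{opt}_1=\inf_{g\in G}\|\eta-g\|_1$.

As in FilterBoost.M2, weak hypotheses take a class index as part of their input. We therefore apply Definition 1 on the instance space $X\times\{1,\dots,k\}$.

To simulate a binary oracle, draw $(x,y)$ from $D$, draw $j$ uniformly, and give the instance $(x,j)$ the label $+1$ exactly when $j=y$. *CentroidBoost.M* runs the discarding version on this oracle with target error $\varepsilon/k$.

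**Theorem 9** *If $\tau\le\kappa\theta$, then CentroidBoost.M makes at most $2\lceil42\kappa^{-2}\theta^{-2}\ln(k/\varepsilon)\rceil$ calls to WL. With probability at least $1-\delta$,*

$$\|\eta-H\|_1\le\frac{2}{1-2\kappa}\Big(\mathrm{opt}_1+\frac\tau\theta\Big)+\varepsilon.$$

**Proof.** The simulated problem has conditional probability $\eta(x,j)$ and norm $\|\cdot\|_1/k$. Its noise level is

$$V=\frac1k\,\mathrm E_D\sum_j\eta(x,j)(1-\eta(x,j))\le\frac1k.$$

Apply Theorem 8 with target error $\varepsilon/k$, and multiply by $k$. ∎

The tolerance $\tau$ thus need not shrink as $k$ grows. If the predictions must sum to 1, normalizing them at most doubles the error, since it moves $H(x,\cdot)$ by $|1-\sum_jH(x,j)|$ in $\ell_1$. An all-zero prediction may be replaced by any distribution.

## 4. Lower Bounds

### 4.1 FilterBoost

FilterBoost uses one step size for all instances. When most instances are already estimated well, every edge is small, and so the remaining instances are corrected slowly. Appendix C turns this observation into the following bound.

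**Theorem 10** *Let $0<\varepsilon\le1/180$. There are a distribution on four instances with $\eta\in[1/4,3/4]$, and a weak learner which always returns a Bayes classifier for the filtered distribution, with the following property. After any $T\le1/(126\varepsilon)$ rounds, FilterBoost's probability estimate has mean absolute error greater than $\varepsilon$. This holds with exact edges, with any nonnegative underestimates of the edges, and with exact confidence-rated predictions.*

### 4.2 Black-Box Boosters

Call a booster *black-box* if its filters and final hypothesis depend on $x$ only through the functions $h_t(x,\cdot)$ returned so far. Subject to this restriction, a filter may use the label and randomness in any way to discard an example, attach a threshold and class index, or relabel it. FilterBoost and CentroidBoost are both black-box.

We regard the weak learner here as an oracle which must satisfy (2) on each distribution presented to it. This is the only property used by our upper bounds.

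**Theorem 11** *Let $0<\theta\le1/2$. The following hold even when $G=\{\eta\}$.*

*(a) Let $k\ge2$, $\varepsilon\le1/8$ and $\tau=0$. A black-box booster which guarantees $\mathrm E\|\eta-H\|_1\le\varepsilon$ with $T$ calls must have*

$$T\ge\frac{\ln(k/\varepsilon)}{16\,\theta^2}.$$

*(b) Let $\tau\le\theta$, and let the labels be binary. There are a distribution and a weak learner for which every black-box booster has $\|\eta-H\|\ge\tau/(2\theta)$, however many calls it makes.*

The proof is in Appendix D. Part (a) adapts the independent-noise argument of Freund (1995). A binary booster can be viewed as a two-class booster which uses only one class index. Thus, for fixed $\kappa$, the round bounds in Theorems 6 and 9 are optimal up to constant factors.

Some assumption beyond learning the level sets of $\eta$ is also necessary. Suppose $\eta(x)$ is uniform on $[0,1]$, and the weak learner always returns the best classifier of the form $\operatorname{sign}(\eta(x)-s)$, with $s$ constant. After $T$ calls, a black-box booster can distinguish at most $T+1$ intervals of values of $\eta$. Its error is therefore at least $1/(4(T+1))$.

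### 4.3 Misspecification

The coefficient of $\mathrm{opt}$ in Theorem 6 tends to 2 as $\kappa\to0$. No learner, black-box or otherwise, can do better with a sample size independent of $|X|$. The same constant governs improper density estimation (Chan et al., 2014; Bousquet et al., 2019), and the proof in Appendix E adapts the indistinguishability argument used there.

**Theorem 12** *For every $C\in[0,2)$, there are $\varepsilon,\delta>0$ and a class $G$ of two constant functions with the following property. For every $m$, there is a finite $X$ on which no algorithm using $m$ examples achieves $\|\eta-H\|\le C\cdot\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$ for all $D$.*

A weak learner cannot circumvent this bound, since the algorithm can itself minimize empirical error over the two classifiers $f_g$.

## 5. Concluding Remarks

Measured in calls to a weak classifier, conditional probability estimation costs the same as noise-free classification, up to a constant factor. FilterBoost's acceptance rule already poses the appropriate comparison to the weak learner. The exponential improvement comes from giving each instance its own threshold search and its own schedule of weights.

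Several questions remain. FilterBoost adapts to the edge obtained on each round, but the analogous ratio $A_t/R_t$ is unobservable here. We do not know whether a booster can achieve error $\exp(-\Omega(\sum_t\theta_t^2))$ when these ratios $\theta_t$ vary and are unknown. We have also not determined the best dependence on $\kappa$, or whether examples can be reused to reduce the factor $\theta^{-4}$ in the sample size. Finally, our constants are conservative, and the algorithm's practical performance is untested.

## Appendix A: Proof of Lemma 2

Write $Z=Z(\Phi)$. Part (a) states that $\int_0^1(u-c)\Phi(u)^{-3}du=0$, which is the definition of $c$.

For (b), consider the compact planar set

$$K=\big\{(\lambda(u-c),\ \lambda):\ 0\le u\le1,\ \ 0\le\lambda\le1/\Phi(u)\big\}.$$

To see that $K$ is convex, combine the points with parameters $(u_1,\lambda_1)$ and $(u_2,\lambda_2)$ using coefficients $a$ and $1-a$. The result is either the origin or the point with parameters

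$$\lambda=a\lambda_1+(1-a)\lambda_2,\qquad u=\frac{a\lambda_1u_1+(1-a)\lambda_2u_2}{\lambda}.$$

Convexity of $\Phi$ gives $\lambda\Phi(u)\le a\lambda_1\Phi(u_1)+(1-a)\lambda_2\Phi(u_2)\le1$, so this point is in $K$.

The area element is $\lambda\,d\lambda\,du$, so $K$ has area $Z/2$. Let $\xi$ be the first coordinate of a uniformly random point of $K$. Integrating over $\lambda$ gives

$$\mathrm E[\xi]=\tfrac23\,\mathrm E_\mu[z]=0,\qquad\mathrm E|\xi|=\tfrac23\,\mathrm E_\mu|z|.$$

Some point $v\in K$ has first coordinate $\pm\rho$. After reflecting $K$ if necessary, we may assume that it is $\rho$.

We use the planar case of the theorem of Grünbaum (1960): a closed half-plane containing the centroid of a planar convex body contains at least $4/9$ of its area. Since $\mathrm E[\xi]=0$, this applies to the part $K_+$ of $K$ with nonnegative first coordinate.

For $s\in[0,1]$, the set $sv+(1-s)K_+$ lies in $K$, and all of its points have first coordinate at least $s\rho$. Hence $\Pr[\xi\ge s\rho]\ge\frac49(1-s)^2$. Using $\mathrm E[\xi]=0$ again,

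$$\mathrm E|\xi|=2\,\mathrm E[\max\{\xi,0\}]\ge2\rho\int_0^1\tfrac49(1-s)^2ds=\tfrac8{27}\rho.$$

This proves (b).

For (c), take any $u,u'\in[0,1]$. Between these points, $\Phi$ lies below its chord. The integral of the inverse square of that chord is $|u-u'|/(\Phi(u)\Phi(u'))$, so

$$|u-u'|\le Z\,\Phi(u)\Phi(u').$$

Let $I=\int_0^1\Phi^{-3}$, and average over $u'$ with density $\Phi^{-3}/I$. This density has mean $c$, so $|u-c|\le\Phi(u)Z^2/I$. Jensen's inequality gives $I\ge Z^{3/2}$, and therefore $|u-c|/\Phi(u)\le\sqrt Z$. ∎

## Appendix B: Proof of Theorem 8

Let $p_t=\mathrm E_D[q_t(x,y)]$ be the acceptance probability. The identity

$$\eta(1-c)+(1-\eta)c=2\eta(1-\eta)+(2\eta-1)(\eta-c),$$

together with (1), gives

$$R_t\le p_t\le R_t+2\,\mathrm E_D[w_t\,\eta(1-\eta)]. \tag{4}$$

Condition on the rounds before $t$. If $p_t\ge\varepsilon/6$, then $Mp_t\ge8(m+\ln(2T/\delta))$. By the Chernoff bound, the round is then skipped with probability at most $e^{-Mp_t/8}\le\delta/(2T)$.

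When $p_t>0$, the first $m$ accepted examples of an unlimited stream are independent draws from the filtered distribution. The probability that WL is called and violates (2) is therefore also at most $\delta/(2T)$. With probability at least $1-\delta$, neither failure occurs on any round. Assume this, and fix $g\in G$.

On a round which is not skipped, we multiply (2) by $p_t$ and use (1) and Lemma 5(c) to obtain

$$A_t\ge\theta R_t-2\theta\,\mathrm E_D[w_t|\eta-g|]-\tau p_t.$$

On a skipped round, $R_t\le p_t<\varepsilon/6$, so $A_t=0\ge\theta R_t-\theta\varepsilon/6$. By (4), both kinds of round satisfy

$$A_t\ge(\theta-\tau)R_t-2\theta\,\mathrm E_D[w_t|\eta-g|]-2\tau\,\mathrm E_D[w_t\,\eta(1-\eta)]-\theta\varepsilon/6.$$

Sum over the $2n$ rounds, and apply Lemma 5(b) and $\tau\le\kappa\theta$. This yields

$$(1-2\kappa)\bar R\le2\|\eta-g\|+\frac{2\tau V}\theta+\frac{(1+\kappa)\varepsilon}{3}.$$

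For $\kappa\le1/4$, we have $(1+\kappa)/(3(1-2\kappa))\le5/6$. Taking the infimum over $g$ and applying Lemma 5(a) gives the theorem. ∎

## Appendix C: Proof of Theorem 10

FilterBoost starts from $F_1=0$ and filters with $w_t\equiv1$ and $c_t=\sigma(F_t)$, where $\sigma(v)=1/(1+e^{-v})$. It sets $F_{t+1}=F_t+\alpha_th_t$, where $\alpha_t=\operatorname{artanh}(2\gamma_t)$ and $\gamma_t$ is the edge of $h_t$. Its estimate after $T$ rounds is $\sigma(F_{T+1})$.

Let $a=9\varepsilon\le1/20$ and $X=\{\pm1,\pm2\}$. Give each of $\pm1$ mass $(1-a)/2$ and each of $\pm2$ mass $a/2$. Set

$$\eta(\pm1)=\tfrac12,\qquad\eta(2)=\tfrac34,\qquad\eta(-2)=\tfrac14.$$

The weak learner returns $h_t(x)=\operatorname{sign}(\eta(x)-c_t(x))$ for $x>0$, extended by $h_t(-x)=-h_t(x)$. By induction, $F_t$ is odd, and so $h_t$ is a Bayes classifier. Its edge is $R_t/(2p_t)$, where $p_t$ is the acceptance probability.

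The filtered distribution is invariant under $(x,y)\mapsto(-x,-y)$. Exact confidence-rated predictions on the two cells of $h_t$ therefore give the same update as the exact edge. In all of the cases in the theorem,

$$0\le\alpha_t\le\operatorname{artanh}(R_t/p_t).$$

We show by induction that $|F_t(1)|\le7a$ and $\alpha_t\le7a$. The first bound holds for $t=1$. Suppose it holds on round $t$. Since $\sigma$ is $\frac14$-Lipschitz,

$$R_t\le\tfrac14(1-a)|F_t(1)|+a,\qquad p_t\ge\tfrac12(1-a).$$

Thus $R_t/p_t\le7a/2+2a/(1-a)\le6a\le0.3$. The inequality $\operatorname{artanh}v\le v/(1-v^2)$ gives $\alpha_t\le7a$. By the choice of $h_t(1)$, we then have $|F_{t+1}(1)|=\big||F_t(1)|-\alpha_t\big|\le7a$, which completes the induction.

For $T\le1/(126\varepsilon)=1/(14a)$, it follows that $|F_{T+1}(\pm2)|\le7aT\le1/2$. The estimates at $\pm2$ lie in $[3/8,5/8]$, so the mean absolute error is at least $a/8>\varepsilon$. ∎

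## Appendix D: Proof of Theorem 11

**(a)** An instance consists of a uniformly random class $y$ and independent signs $\xi_{t,j}$ of mean $\theta$, for $t\le T$ and $j\le k$. Its label is $y$. For every $c\in(0,1)$, the classifier $f_\eta(x,j,c)$ equals $+1$ if $j=y$ and $-1$ otherwise. On round $t$, the weak learner returns

$$h_t(x,j,c)=\xi_{t,j}\,f_\eta(x,j,c).$$

The decisions of a black-box filter on round $t$, together with $y$, are independent of $(\xi_{t,j})_j$. Hence the correlation of $h_t$ is exactly $\theta$ times that of $f_\eta$, and (2) holds.

The final hypothesis sees $Tk$ signs. Given $y$, these are independent, with mean $\theta$ in column $y$ and mean $-\theta$ elsewhere. Predict the class which maximizes $H(x,j)$. Whenever this prediction is wrong, $\sum_j|\eta(x,j)-H(x,j)|\ge1$. Its error probability is therefore at most $\varepsilon$.

First, suppose we also reveal an unordered pair consisting of $y$ and a uniformly chosen other class. The two remaining distributions differ in $2T$ signs and have Bhattacharyya coefficient $B=(1-\theta^2)^T$. Any test between them has average error at least $B^2/4$, which is at least $e^{-3\theta^2T}/4$ for $\theta\le1/2$. Since $\varepsilon\le1/8$,

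$$3\theta^2T\ge\ln\frac1{4\varepsilon}\ge\max\Big\{\ln2,\ \frac13\ln\frac1\varepsilon\Big\}. \tag{5}$$

Second, compare the signs given $y$ with independent signs which all have mean $-\theta$. The relative entropy is $T\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2T$, and this bounds the mutual information between $y$ and the signs. Fano's inequality and (5) give

$$\tfrac78\ln k\le3\theta^2T+\ln2\le6\theta^2T.$$

Thus $\ln k\le7\theta^2T$ and $\ln(1/\varepsilon)\le9\theta^2T$. Adding these proves (a).

**(b)** Let $x$ be a uniform sign, and let $\eta(x)=1/2+\Delta x$ with $\Delta=\tau/(2\theta)$. Then $D(x,y)=(1+2\Delta xy)/4$. The weak learner returns the best classifier which depends on $c$ alone. Every filter is therefore a randomized function of $y$ alone, and $H$ is constant in $x$. Its error is at least $\Delta$.

It remains to check (2). For each original label $y$, define a signed measure on thresholds by

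$$\nu_y(S)=\mathrm E\big[y'\,\mathbf 1\{\text{example kept},\ c\in S\}\mid y\big],$$

where $y'$ is the label passed to the weak learner. Write $|\nu|$ for the total variation norm. If $p$ is the probability that an example is kept, then $|\nu_+|+|\nu_-|\le2p$. For any classifier $f(x,c)$, its correlation multiplied by $p$ is

$$\sum_{x=\pm1}\frac14\int f(x,c)\,d\big[(\nu_++\nu_-)+2\Delta x(\nu_+-\nu_-)\big]\le\tfrac12|\nu_++\nu_-|+2\Delta p.$$

The best classifier depending only on $c$ has correlation $r=|\nu_++\nu_-|/(2p)\ge0$, and every $f$ has correlation at most $r+2\Delta$. Since $r\ge\theta(r+2\Delta)-\tau$, inequality (2) holds. ∎

## Appendix E: Proof of Theorem 12

Choose $\Delta\in(0,1/2)$ small enough that $a=2\Delta/(1+2\Delta)$ exceeds $C\Delta$. Set $\varepsilon=\delta=(a-C\Delta)/3$, and let $G$ consist of the constants $1/2\pm\Delta$. Let $x$ be uniform on $N$ points.

Draw a uniform sign $s$. Then, independently for each $x$, set

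$$\eta(x)=\begin{cases}1/2+s\Delta&\text{with probability }1-a,\\ (1-s)/2&\text{with probability }a.\end{cases}$$

Since $(1-a)\Delta=a/2$, the mean of $\eta(x)$ is $1/2$ for either value of $s$. Comparing $\eta$ with the constant $1/2+s\Delta$ shows that $\mathrm E[\mathrm{opt}]\le a(1/2+\Delta)=\Delta$.

With probability at least $1-m^2/N$, the sampled instances are distinct. Their labels are then independent fair signs which reveal nothing about $s$ or about $\eta$ at unseen instances. At any unseen instance, a prediction $v$ has conditional expected error

$$\frac{1-a}2\Big(|\tfrac12+\Delta-v|+|\tfrac12-\Delta-v|\Big)+\frac a2\big(|v|+|1-v|\big)\ge(1-a)\Delta+\frac a2=a.$$

Hence $\mathrm E\|\eta-H\|\ge(1-m^2/N)(1-m/N)\,a$ for $N\ge m^2$, and this bound tends to $a$ as $N$ grows.

On the other hand, the error never exceeds 1, so the claimed guarantee would imply $\mathrm E\|\eta-H\|\le C\Delta+\varepsilon+\delta<a$. This is a contradiction for large $N$. ∎

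## References

K. Axiotis and M. Sviridenko. Gradient descent converges linearly for logistic regression on separable data. In *International Conference on Machine Learning*, 2023.

O. Bousquet, D. Kane, and S. Moran. The optimal approximation factor in density estimation. In *Conference on Learning Theory*, 2019.

J. K. Bradley and R. E. Schapire. FilterBoost: Regression and classification on large datasets. In *Advances in Neural Information Processing Systems 20*, 2007. Extended version, with the multiclass algorithms: J. K. Bradley, Data Analysis Project, Carnegie Mellon University.

N. Brukhim, X. Chen, E. Hazan, and S. Moran. Online agnostic boosting via regret minimization. In *Advances in Neural Information Processing Systems 33*, 2020.

M. V. Burnashev and K. Sh. Zigangirov. An interval estimation problem for controlled observations. *Problems of Information Transmission*, 10, 1974.

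S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *Advances in Neural Information Processing Systems 27*, 2014.

S.-T. Chen, M.-F. Balcan, and D. H. Chau. Communication efficient distributed agnostic boosting. In *Artificial Intelligence and Statistics*, 2016.

A. da Cunha, M. M. Høgsgaard, and A. Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.

N. Duffy and D. Helmbold. Boosting methods for regression. *Machine Learning*, 47:153–200, 2002.

V. Feldman. Distribution-specific agnostic boosting. In *Innovations in Computer Science*, 2010.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

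U. Ghai and K. Singh. Sample-efficient agnostic boosting. In *Advances in Neural Information Processing Systems 37*, 2024.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. In *International Conference on Machine Learning*, 2023.

A. Grubb and J. A. Bagnell. Generalized boosting algorithms for convex optimization. In *International Conference on Machine Learning*, 2011.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9:136–143, 1963.

A. T. Kalai. Learning monotonic linear functions. In *Conference on Learning Theory*, 2004.

A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *Advances in Neural Information Processing Systems 22*, 2009.

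M. J. Kearns and R. E. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48:464–497, 1994.

J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. In *Artificial Intelligence and Statistics*, 2005.

A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.

D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12:395–398, 1965.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. In *Conference on Learning Theory*, 2022. Extended version: arXiv:2206.07528.

M. Telgarsky. A primal-dual convergence analysis of boosting. *Journal of Machine Learning Research*, 13:561–606, 2012.
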